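# Complete monotonicity of Poisson-binomial and related probabilities of exceeding the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a non-constant sum of finitely many independent indicators, with arbitrary success probabilities and integer mean $\mu$, and let $S_n$ be the sum of $n$ independent copies of $X$. We prove that $\mathbb P(S_n\ge n\mu+l)$ tends monotonically to $1/2$ for every integer $l$. For $l=0$ and $l=1$, the two cases where majorization fails, the distance to $1/2$ is completely monotone in $n$, and this holds for no other $l$. Both monotonicity statements extend to Pólya frequency distributions with integer mean whose generating function is finite on $(1/2,2)$, where the number $2$ cannot be lowered. We also determine exactly when the probability that a $\mathrm{Beta}(pn+a,(1-p)n+b)$ variable is below $p$ approaches $1/2$ completely monotonically.

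## 1 Introduction

If $S_n\sim\mathrm{Bin}(nN,\mu/N)$ for integers $0<\mu<N$, then $\mathbb P(S_n\ge n\mu)$ decreases to $1/2$ as $n$ grows. The case $N=6$, $\mu=1$ is the dice problem that Pepys put to Newton, treated by Chaundy and Bullard [4]. The general case follows from an inequality of Hoeffding [8], as used by Anderson and Samuels [3] and Jogdeo and Samuels [9]. Wiklund [18] applied the same argument to probabilities of exceeding the mean by a fixed amount. He also showed that a smooth version, expressed through beta distributions, is monotone for certain parameters.

Hoeffding's inequality compares identical trials with unequal ones, but in these arguments the unequal trials are only a tool. We ask whether the conclusion holds for them too. Suppose Pepys's six dice are loaded in six different ways, with the expected number of sixes still equal to one. Is it still harder to get at least $n+1$ sixes from $n+1$ throws of the set than at least $n$ from $n$ throws?

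We show that it is, for any finite set of trials with integer mean. Moreover, the excess of this probability over $1/2$ is a moment sequence in $n$, so its differences of all orders alternate in sign. We have not found this stronger statement in the literature even for fair dice.

Several earlier results are close. Gleser's refinement [7] of Hoeffding's inequality gives monotonicity at thresholds away from the mean, but we will see that it is false at the mean. Jogdeo and Samuels [9] proved that an integer mean is a median, which determines the sign of the excess. Fokkink, Papavassiliou and Pelekis [6] gave a sufficient condition for an extra summand to lower the probability of reaching the mean, and applied it to binomial and Poisson variables. Monotone convergence in particular families was also studied by Kane [10], Li and Vysotsky [12] and Pinelis [15]. Adell and Jodrá [1] proved that Ramanujan's sequence is completely monotone, which essentially gives the Poisson case of our result on the excess. See Tang and Tang [17] for a survey of unequal trials, and Ai et al. [2] for recent bounds on the probability of exceeding the mean.

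Our proof writes the probability as an integral along a path of steepest descent, a standard device in asymptotics (see Lugannani and Rice [13]). Curves on which a transform is real have also been used for exact representations, by Shapiro and Štampach [16] for constant terms of powers of Laurent polynomials and by Kwaśnicki [11] in fluctuation theory. The new ingredient is that our path is star-shaped with respect to the saddle point, however the success probabilities are chosen.

The argument also permits Poisson summands and geometric summands of mean at most one. For beta distributions the path is explicit, and we obtain a necessary and sufficient condition for complete monotonicity of the quantity studied by Wiklund.

## 2 Main Results

Let $X$ be an integer-valued random variable with integer mean $\mu$, and let $S_n$ be the sum of $n$ independent copies of $X$, with $S_0=0$. For integer $l$ write
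$$T_n(l)=\mathbb P(S_n\ge n\mu+l).$$
If $X$ has finite positive variance, then $T_n(l)\to1/2$ by the central limit theorem.

A sequence $(c_n)_{n\ge0}$ is *completely monotone* if $(-1)^j\Delta^jc_n\ge0$ for all $j,n\ge0$, where $\Delta c_n=c_{n+1}-c_n$. By Hausdorff's theorem these are exactly the moment sequences of finite measures on $[0,1]$.

**Theorem 1.** *Let $X$ be a sum of independent indicators with success probabilities $p_1,\dots,p_N\in(0,1)$, and suppose that $\mu=p_1+\dots+p_N$ is a positive integer.*

*a) There are random variables $U$ and $V$, with continuous distributions on $(0,1)$, such that for all $n\ge0$*
$$\mathbb P(S_n\ge n\mu)=\tfrac12+\tfrac12\mathbb E(U^n),\qquad \mathbb P(S_n>n\mu)=\tfrac12-\tfrac12\mathbb E(V^n).$$

*b) $T_n(l)$ is non-increasing in $n$ for integer $l\le0$ and non-decreasing in $n$ for integer $l\ge1$.*

*c) For integer $l$, the sequence $(|T_n(l)-1/2|)_{n\ge0}$ is completely monotone if and only if $l\in\{0,1\}$.*

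In particular, $\mathbb P(S_n\ge n\mu)-1/2$ is positive, strictly decreasing and strictly log-convex. After a shift, the theorem applies to any non-constant count with integer mean whose generating polynomial has only real zeros, such as a hypergeometric one.

For $l\notin\{0,1\}$, Part b) also follows from Gleser's theorem, applied to successes and to failures. One replaces the last block of $N$ trials by $\mu$ certain successes and $N-\mu$ certain failures, which gives a majorizing vector of probabilities. That argument would work equally well if the last block differed from the others, and so it cannot reach $l=0$. Indeed, for independent $S\sim\mathrm{Bin}(17,1/17)$ and $S'\sim\mathrm{Bin}(3,2/3)$,
$$\mathbb P(S+S'\ge3)-\mathbb P(S\ge1)=\frac{8\,\mathbb P(S=0)-7\,\mathbb P(S=1)-\mathbb P(S=2)}{27}=\frac{\mathbb P(S=1)}{918}>0.$$
Thus adding a different block with integer mean can raise the probability of reaching the mean, while repeating the same block always lowers it. Exchanging successes and failures gives a corresponding example for $l=1$.

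We next allow unbounded variables. Geometric variables take values in $\{0,1,\dots\}$.

**Theorem 2.** *Let $X=c+X_+-X_-$, where $c$ is an integer and $X_+$, $X_-$ are independent. Suppose each of $X_\pm$ has finite mean and is an independent sum of a Poisson variable, countably many indicators, and countably many geometric variables of mean at most $1$ (any of these may be absent). If $\mu=\mathbb E(X)$ is an integer, then $T_n(0)-1/2$ and $1/2-T_n(1)$ are completely monotone, and Part b) of Theorem 1 holds.*

Recall that $X$ has a *Pólya frequency distribution* if all minors of the matrix $(\mathbb P(X=i-j))_{i,j\in\mathbb Z}$ are non-negative. By a theorem of Edrei [5], these are the distributions described in Theorem 2 when no bound is placed on the geometric means. A geometric variable of mean $m$ has a generating function with radius of convergence $1+1/m$. Theorem 2 therefore covers exactly the Pólya frequency distributions with integer mean and
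$$\mathbb E(w^X)<\infty\qquad\text{for }1/2<w<2.$$

Finally we consider beta distributions, for which $n$ may be real. A function $h$ is completely monotone if $(-1)^jh^{(j)}\ge0$ for all $j\ge0$.

**Theorem 3.** *Let $p\in(0,1)$, $q=1-p$, $a,b\in\mathbb R$ and $\delta=qa-pb$. For real $n>n_0=\max(-a/p,-b/q)$ let $W_n\sim\mathrm{Beta}(pn+a,qn+b)$. Then, on $(n_0,\infty)$,*

*a) $\mathbb P(W_n\le p)-1/2$ is completely monotone if and only if $-1\le\delta\le\min(0,(q-p)/3)$,*

*b) $1/2-\mathbb P(W_n\le p)$ is completely monotone if and only if $\max(0,(q-p)/3)\le\delta\le1$.*

For every $p$, one of the two conditions holds when $p$ is the mode ($a=b=1$), which strengthens that case of [18, Theorem 3]. The same is true when $p$ is the mean ($a=b=0$). The probability $\mathbb P(\mathrm{Bin}(n,p)\ge pn+l)$ is interpolated by taking $a=l$ and $b=1-l$. Then $\delta=l-p$, and among the integers we again find exactly $l=0$ and $l=1$. The constant $1/3$ also appears in the result of Pinelis [15] on ordinary monotonicity for gamma distributions.

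Theorem 3 shows that the interval $(1/2,2)$ above cannot be replaced by $(1/R,R)$ for any $R<2$.

**Corollary 1.** *For every $R\in(1,2)$ there is a negative binomial $X$, with integer shape and integer mean, such that $\mathbb E(w^X)<\infty$ for $0<w\le R$ and $T_n(0)<1/2$ for all $n\ge1$. In particular $(T_n(0))_{n\ge0}$ is not monotone.*

## 3 Proofs

Theorems 1 and 2 rest on a comparison between the Poisson kernel and its averages, given in Lemma 2. We first isolate the elementary estimate it requires.

**Lemma 1.** *If $0<x<1$, $y>0$, $t\ge-1$ and $2x-2<t<2x-1$, then*
$$\frac{4(2-x)}{(2-x)^2+y^2}+\frac{2t(x-t)}{(x-t)^2+y^2}<\frac3{3-2x}+\frac{1+t}{2x-1-t}.\tag{1}$$

*Proof.* Put $A=2-x$, $B=x-t$ and $C=2x-1-t$. Then $1-x<B<A$, $0<C<1$ and $C\le2x$. Write $L(\eta)$ for the left side of (1) as a function of $\eta=y^2$, and $R$ for the right side. Since $L(0)=2x/A+2x/B$ and $R=2x/(3-2x)+2x/C$,
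$$R-L(0)=2x(1-x)\Big(\frac1{BC}-\frac1{A(3-2x)}\Big)>0.\tag{2}$$
If $t\ge0$ then $L$ is decreasing and we are done. So let $r=-t\in(0,1]$.

Suppose $x\ge1/2$. Then $B\ge\frac14+\frac14+r\ge3(r/16)^{1/3}$, so $2B^3\ge27r/8\ge rA^3$. Hence
$$\frac{rB}{2A}\le\frac{B^4}{A^4}\le\Big(\frac{B^2+\eta}{A^2+\eta}\Big)^2.$$
This says that $L'(\eta)\le0$, and (2) again suffices.

Suppose $x<1/2$, and write $(A^2+\eta)(B^2+\eta)(R-L(\eta))=R\eta^2+R_1\eta+R_0$, where
$$R_1=R(A^2+B^2)-4A+2rB,\qquad R_0=A^2B^2(R-L(0)).$$
From $C<r$ we get $R\ge1+(1-r)/r=1/r\ge1$. Also $A^2+B^2\ge(2+r)^2/2\ge4r$. From $C>0$ we get $B>(1+r)/2$, so $B^2+2rB\ge2r+r^2$. Therefore
$$R_1=(R-1)(A^2+B^2)+(A^2-4A)+(B^2+2rB)\ge4(1-r)-4+2r+r^2\ge-1.$$
Since $A(3-2x)>2BC$ and $C\le2x$, Equation (2) gives $R_0>A^2B(1-x)/2>9/32$. The quadratic is thus at least $\eta^2-\eta+9/32>0$. ∎

For $x\in\mathbb R$ and $y>0$ define
$$D(t)=(t-x)^2+y^2,\qquad k(t)=\frac y{D(t)},\qquad m(t)=\int_0^1k(t\tau)\,d\tau .$$

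**Lemma 2.** *For $0<x<1$ and $y>0$ there is a $\lambda>0$ such that*
$$G(t)=k(t)-k(1)-\lambda\,(m(t)-m(1))$$
*is positive on $[-1,1)$ and negative on $(1,2)$.*

*Proof.* We have $k(1)>k(2)$. Moreover,
$$m(1)-m(2)=\frac12\int_0^1\big(k(\tau)-k(2-\tau)\big)\,d\tau\tag{3}$$
is positive for $x<1$ and vanishes for $x=1$. Take $\lambda=(k(1)-k(2))/(m(1)-m(2))$, so that $G(1)=G(2)=0$. We treat three ranges of $t$.

*The range $t\ge x$.* From $(tm)'=k$ we get $(t^2m')'=tk'$. With $s=t-x$ this gives
$$(t^2G')'=t\big(tk''+(2-\lambda)k'\big)=\frac{2yt}{D(t)^3}\Big((\lambda+1)s^3+3xs^2+(\lambda-3)y^2s-xy^2\Big).$$
By Descartes' rule of signs the cubic has exactly one positive zero. So $t^2G'$ first decreases and then increases on $[x,\infty)$. It starts out negative, because $G'(x)=-\lambda(k(x)-m(x))/x$ and $k$ has its maximum at $x$. Hence $G'$ has at most one zero in $(x,\infty)$, and by Rolle's theorem it has one in $(1,2)$. It follows that $G<0$ on $(1,2)$ and $G>0$ on $[x,1)\cup(2,\infty)$.

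*Reflection about $x$.* Let $s>0$. Then $k(x-s)=k(x+s)$. For $0<\tau<1$ the point $\tau(x+s)$ is closer to $x$ than $\tau(x-s)$ is, so $m(x+s)>m(x-s)$. Thus $G(x-s)>G(x+s)$, and $G>0$ on $[2x-1,x)$ and on $(-\infty,2x-2]$.

*The remaining range.* Fix $t\ge-1$ with $2x-2<t<2x-1$, and put
$$f(\tau)=k(\tau)-k(t\tau)=\frac{y\tau(1-t)(2x-(1+t)\tau)}{D(\tau)D(t\tau)},\qquad g(\tau)=k(\tau)-k(2\tau)=\frac{y\tau(3\tau-2x)}{D(\tau)D(2\tau)}.$$
Then $f>0$ on $(0,1]$ and $g>0$ on $[x,1]$. For $\tau\in[x,1]$ let $Q=f/g$ and
$$J(\tau)=\int_0^\tau f-Q(\tau)\int_0^\tau g,\qquad\text{so that}\qquad J'(\tau)=-Q'(\tau)\int_0^\tau g .$$

Replacing $(x,y)$ by $(x/\tau,y/\tau)$ turns $k(t)$ into $\tau k(t\tau)$ and $m(t)$ into $\int_0^\tau k(t\sigma)\,d\sigma$. By (3), therefore, $\int_0^\tau g$ vanishes at $\tau=x$ and is positive for $\tau>x$. Also, for $\tau>x$, the inequality $J(\tau)>0$ is equivalent to $G(t)>0$ for the parameters $(x/\tau,y/\tau)$. So we must show that $J(1)>0$.

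Let $\tau_0=\max(x,2x/(2+t))<1$. If $t\ge0$, then $\tau_0=x$ and $J(\tau_0)=\int_0^xf>0$. If $t<0$, then $\tau_0>x$ and $t=2x/\tau_0-2$, so $J(\tau_0)>0$ by the reflection step.

For $\tau\in(\tau_0,1]$, the explicit formulas for $f$ and $g$ show that $\tau Q'(\tau)/Q(\tau)$ is the left side minus the right side of (1), evaluated at $(x/\tau,y/\tau)$. The hypotheses of Lemma 1 hold there, so $Q'<0$. Hence $J$ increases on $[\tau_0,1]$, and $J(1)>0$. ∎

To apply the lemma we place all summands in one family. For $t\in(-1,2)\setminus\{0,1\}$ let $\varepsilon(t)$ be the sign of $t(1-t)$, and let $Y_t$ have generating function
$$\mathbb E(w^{Y_t})=(1+t(w-1))^{\varepsilon(t)}.$$
For $0<t<1$ this is an indicator. For $t<0$ it is geometric with mean $-t$, and for $t>1$ the variable $-1-Y_t$ is geometric with mean $t-1$. In each case $\mathbb E(Y_t)=\varepsilon(t)t$, which has the sign of $1-t$.

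Consider a finite independent sum $X=\sum_jY_{t_j}$, and write $\varepsilon_j=\varepsilon(t_j)$. We call it *regular* if $\mu=\sum_j\varepsilon_jt_j$ is an integer and $0<\mu<\sum_j\varepsilon_j$. The sums in Theorem 1 are regular. Replacing every $t_j$ by $1-t_j$ gives another regular sum, distributed as $\sum_j\varepsilon_j-X$, which we call the *reflection* of $X$.

Substituting $w=1-1/u$ in $\mathbb E(w^{X-\mu})$ gives the rational function
$$M(u)=(1-1/u)^{-\mu}\prod_j(1-t_j/u)^{\varepsilon_j}.$$
For a regular sum it has poles at $0$ and $1$, and none in $(0,1)$ or $(-\infty,-1]$. On the upper half-plane $M=e^K$, where, with principal logarithms,
$$K(u)=\sum_j\varepsilon_j\big(\log(1-t_j/u)-t_j\log(1-1/u)\big).$$
The next lemma describes the path of steepest descent. Arguments of points in the upper half-plane are taken in $(0,\pi)$.

**Lemma 3.** *Let $X$ be regular. For each $y>0$ there is a unique $x(y)\in(0,1)$ such that $K$ is real at $\gamma(y)=x(y)+iy$. The curve $\gamma$ is smooth and has the following properties.*

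1. *$v(y)=M(\gamma(y))$ is positive, satisfies $v'>0$, and tends to $1$ as $y\to\infty$.*
2. *$x(y)$ stays in a compact subset of $(0,1)$ as $y\to0$.*
3. *$\arg\gamma<\arg\gamma'<\arg(\gamma-1)$. Consequently $\arg\gamma$ increases from $0$ to $\pi/2$, and $\arg(\gamma-1)$ decreases from $\pi$ to $\pi/2$.*

*Proof.* For $u=x+iy$ we have $\operatorname{Im}\log(1-t/u)=t\,m(t)$ and $\operatorname{Im}(t/(u-t))=-t\,k(t)$. Hence
$$\operatorname{Im}K(u)=\sum_j\varepsilon_jt_j\big(m(t_j)-m(1)\big),\qquad-\operatorname{Im}(uK'(u))=\sum_j\varepsilon_jt_j\big(k(t_j)-k(1)\big).$$
Suppose that $0<x<1$ and $\operatorname{Im}K(u)=0$. Then the second sum equals $\sum_j\varepsilon_jt_jG(t_j)$, in which every term is positive by Lemma 2. The function $\widetilde K$ belonging to the reflection of $X$ satisfies $\widetilde K(1-\bar u)=\overline{K(u)}$, so the same argument applies to it at $1-\bar u$. Together these give
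$$\operatorname{Im}(uK'(u))<0,\qquad\operatorname{Im}((1-u)K'(u))<0.\tag{4}$$
Adding them shows that $\partial_x\operatorname{Im}K=\operatorname{Im}K'<0$ at every such $u$.

When $x=0$, the function $m$ is even and strictly decreasing in $|t|$, so $\operatorname{Im}K>0$. By reflection, $\operatorname{Im}K<0$ when $x=1$. For each $y$ there is thus a zero in between. It is unique because the $x$-derivative is negative at every zero, and it is smooth in $y$ by the implicit function theorem.

The number $c=K'(\gamma)\gamma'=(\log v)'$ is real. Since $\operatorname{Im}\gamma'=1$, we have $\operatorname{Im}K'(\gamma)=-c/|\gamma'|^2$, so $c>0$. As $M(\infty)=1$, this proves Property 1. In particular $M$ is bounded on $\gamma$, so $\gamma$ stays away from the poles $0$ and $1$, which proves Property 2.

Finally, $\gamma'=c/K'(\gamma)$ and (4) give $\operatorname{Im}(\gamma'/\gamma)>0>\operatorname{Im}(\gamma'/(\gamma-1))$. These are the inequalities in Property 3. The limits follow from Property 2 and $0<x(y)<1$. ∎

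**Lemma 4.** *Let $X$ be regular, let $l$ be an integer, and put*
$$H_l(y)=\operatorname{Im}\int_{1/2}^{\gamma(y)}\frac{u^{l-1}}{(u-1)^l}\,du,$$
*integrating through the upper half-plane. Then $H_l(0+)=0$ and, for all $n\ge0$,*
$$T_n(l)=\frac12+\frac1\pi\int_0^\infty v(y)^n\,dH_l(y),\tag{5}$$
*the integral being understood as an improper one.*

*Proof.* Expanding $1/(w-1)$ in powers of $1/w$ gives
$$T_n(l)=\frac1{2\pi i}\oint_{|w|=3/2}\mathbb E(w^{S_n-n\mu})\frac{w^{-l}}{w-1}\,dw.$$
By conjugate symmetry and the substitution $w=1-1/u$,
$$T_n(l)=\frac1\pi\operatorname{Im}\int_{2/5}^{-2}M(u)^n\frac{u^{l-1}}{(u-1)^l}\,du$$
along any path through the upper half-plane. The integrand is real and has no poles on $(0,1)$ and $(-\infty,-1)$, and it is $1/u+O(|u|^{-2})$ at infinity.

Choose the path which follows the real axis to $x(\eta)$, rises vertically to $\gamma(\eta)$, follows $\gamma$ to $\gamma(R)$, follows a circle about the origin to the negative axis, and then returns along the axis to $-2$. The real segments contribute nothing to the imaginary part. By Property 2 the vertical segment contributes $O(\eta)$ as $\eta\to0$, and the same estimate gives $H_l(0+)=0$. The arc contributes $\pi-\arg\gamma(R)+O(1/R)$, which tends to $\pi/2$ as $R\to\infty$. Since $M=v$ is real on $\gamma$, this proves (5). ∎

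*Proof of Theorem 1.* We prove all three parts for every regular sum.

For Part a), note that $H_0=\arg\gamma$ and $H_1=\arg(\gamma-1)-\pi$. By Property 3, both $2H_0/\pi$ and $-2H_1/\pi$ are continuous distribution functions on $(0,\infty)$. Let $U$ and $V$ be the images under $v$ of variables with these distributions. Then (5) is the required formula.

For Part b), fix $n$ and let $f$ be the mass function of $S_n-n\mu$. It is a convolution of log-concave sequences, so it is log-concave and supported on an interval of integers. This interval contains the mean $0$. We have
$$d(l):=T_{n+1}(l)-T_n(l)=\sum_je(j)f(l-j),\qquad e(j)=T_1(j)-T_0(j),$$
where $e(j)\le0$ for $j\le0$ and $e(j)\ge0$ for $j\ge1$.

Part a) gives $d(1)\ge0$. Suppose $d(l)\ge0$ for some $l\ge1$. If $f(l-1)=0$, then $f$ vanishes from $l-1$ onwards, and all terms of $d(l+1)$ are non-negative. Otherwise put $r=f(l)/f(l-1)$. By log-concavity, $f(i+1)-rf(i)$ is non-negative for $i\le l-1$ and non-positive for $i\ge l$. Hence
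$$d(l+1)-r\,d(l)=\sum_je(j)\big(f(l-j+1)-rf(l-j)\big)\ge0 .$$
By induction $d(l)\ge0$ for all $l\ge1$. Reflection turns $T_n(l)$ into $1-T_n(1-l)$, which gives the case $l\le0$.

For Part c), it suffices by Part a) and reflection to exclude $l\ge2$. For such $l$ we have $T_n(l)\le1/2$ by Part b), and $H_l(\infty)=-\pi/2$ by (5) with $n=0$. Suppose that $1/2-T_n(l)=\int z^n\,\nu(dz)$ for a measure $\nu$ on $[0,1]$, necessarily of mass $1/2$. Integrating by parts, here and in (5), gives
$$\int_0^1\nu([0,z])\,d(z^n)=T_n(l)=-\frac1\pi\int_0^\infty H_l(y)\,d\big(v(y)^n\big),\qquad n\ge1.$$
Bounded functions on $[0,1]$ with the same moments agree almost everywhere. So $-H_l(y)/\pi=\nu([0,v(y)])$ for almost all $y$, and the continuous function $H_l$ is non-increasing.

If $l=2$, then $H_2(y)=\int_0^y\operatorname{Re}h(x(y)+i\eta)\,d\eta$ with $h(u)=u/(u-1)^2$. Since $h>0$ on $(0,1)$, Property 2 gives $H_2(y)>0=H_2(0+)$ for small $y$, a contradiction.

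If $l\ge3$, put $\theta=\arg(\gamma-1)-\arg\gamma$, which runs through all of $(0,\pi)$. Then $H_l'$ has the sign of $\sin\psi$, where $\psi=\arg\gamma'-\arg\gamma-l\theta$. By Property 3, $-l\theta<\psi<-(l-1)\theta$. By continuity $\psi$ therefore takes the value $-3\pi/2$, and there $H_l'>0$, again a contradiction. ∎

*Proof of Theorem 2.* Truncate the infinite sums, replace the Poisson variables by binomial ones, and slightly lower any geometric mean equal to $1$. This gives finite sums $X^{(i)}$ that converge to $X$ in distribution, with means converging to $\mu$. By adding or subtracting one independent indicator, with success probability tending to $0$, we may make every mean equal to $\mu$.

Each $X^{(i)}$ is now an integer shift of a sum $\sum_jY_{t_j}$ with integer mean. Add $L_i$ further independent indicators with success probability $1/(iL_i)$, and subtract equally many. This changes neither the mean nor the limit in distribution, and it raises both $\sum_j\varepsilon_jt_j$ and $\sum_j\varepsilon_j(1-t_j)$ by $L_i$. For large enough $L_i$, the variable $X^{(i)}$ is therefore an integer shift of a regular sum.

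Parts a) and b) of Theorem 1 were proved for all regular sums, and integer shifts do not affect $T_n(l)$. All the variables are integer-valued with the same mean, so each $T_n(l)$ converges as $i\to\infty$. The inequalities defining monotonicity and complete monotonicity pass to the limit. ∎

For beta distributions, the role of Lemma 2 is played by a trigonometric estimate.

**Lemma 5.** *Let $0<p\le1/2$ and $q=1-p$. For $0<\theta<\pi$ put*
$$\chi(\theta)=\arctan(p\cot p\theta-q\cot q\theta).$$
*Then $(q-p)/3\le\chi(\theta)/\theta\le(q-p)/2$. The lower bound is the limit as $\theta\to0$, and the upper bound is the limit as $\theta\to\pi$.*

*Proof.* The case $p=1/2$ is trivial, so let $d=(q-p)\theta>0$. Write $1/z-\cot z=\sum_{j\ge1}c_jz^{2j-1}$ for $|z|<\pi$, where $c_1=1/3$ and all $c_j>0$. Then $\tan z=\sum_j(4^j-1)c_jz^{2j-1}$ for $|z|<\pi/2$. Since $q^{2j}-p^{2j}\ge(q^2-p^2)q^{2j-2}\ge(q-p)^{2j-1}$ and $4^j-1\le3^{2j-1}$,
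$$\tan\chi=\sum_jc_j(q^{2j}-p^{2j})\theta^{2j-1}\ge\sum_jc_jd^{2j-1}\ge\tan(d/3).$$
This gives the lower bound, and the first term of the series gives the limit at $0$.

The product formulas for sine and cosine give
$$\tan\chi=\frac{\sin d-(d/\theta)\sin\theta}{\cos d-\cos\theta}.$$
The inequality $\tan\chi\le\tan(d/2)=\sin d/(1+\cos d)$ thus rearranges to $\tan(d/2)/d\le\tan(\theta/2)/\theta$, which holds because $d<\theta$. At $\theta=\pi$ the displayed expression equals $\tan(d/2)$. ∎

*Proof of Theorem 3.* Passing to $1-W_n$ exchanges $p$ with $q$, $\delta$ with $-\delta$, and Part a) with Part b). So assume $p\le1/2$.

Put $\alpha=pn+a$ and $\beta=qn+b$. The standard contour integral for the incomplete beta function [14, §8.17] states that, for $p<c<1$,
$$\mathbb P(W_n\le p)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}f(s)\,ds,\qquad f(s)=\Big(\frac ps\Big)^{\alpha}\Big(\frac q{1-s}\Big)^{\beta}\frac1{s-p}.$$
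This is Laplace inversion for $\mathbb P(\Gamma_\beta/q-\Gamma_\alpha/p\ge0)$, where $\Gamma_\alpha$ and $\Gamma_\beta$ are independent gamma variables.

For $0<\theta<\pi$ let
$$s(\theta)=\frac{\sin p\theta}{\sin\theta}e^{iq\theta},\qquad\text{so that}\qquad1-s(\theta)=\frac{\sin q\theta}{\sin\theta}e^{-ip\theta}.$$
This curve leaves $p$ vertically and runs to infinity in the upper half-plane. It satisfies $(p-\operatorname{Re}s)/\operatorname{Im}s=p\cot p\theta-q\cot q\theta$, so $\arg(s-p)=\pi/2+\chi$. Along it,
$$z(\theta)=\Big(\frac ps\Big)^p\Big(\frac q{1-s}\Big)^q=\frac{p^pq^q\sin\theta}{(\sin p\theta)^p(\sin q\theta)^q}$$
is real and runs from $1$ to $0$. Since $\theta\cot\theta$ is decreasing, $z'/z=\cot\theta-p^2\cot p\theta-q^2\cot q\theta<0$.

The function $f$ is real on $(p,1)$, has residue $1$ at $p$, and is $O(|s|^{-1-\alpha-\beta})$ at infinity. We may therefore move the upper half of the contour onto the curve, passing $p$ along a shrinking quarter circle. By conjugate symmetry,
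$$\mathbb P(W_n\le p)-\frac12=\frac1\pi\int_0^\pi\operatorname{Im}\big(f(s)s'\big)\,d\theta.$$
The integrand is bounded near $0$ and is $O((\pi-\theta)^{\alpha+\beta-1})$ near $\pi$, so the integral converges absolutely. From $z'/z=(s-p)s'/(s(1-s))$ we get
$$f(s)s'=p^aq^bz^{n-1}z'\,s^{1-a}(1-s)^{1-b}(s-p)^{-2}.$$
Taking arguments, we find
$$\mathbb P(W_n\le p)-\frac12=\int_0^\pi z(\theta)^n\rho(\theta)\sin\psi(\theta)\,d\theta,\qquad\psi=(q-p-\delta)\theta-2\chi,$$
where $\rho$ is positive, continuous and independent of $n$.

In the variable $-\log z$ this is a Laplace transform. By Bernstein's theorem and uniqueness of Laplace transforms, $\pm(\mathbb P(W_n\le p)-1/2)$ is completely monotone on $(n_0,\infty)$ if and only if $\pm\sin\psi\ge0$ on $(0,\pi)$. As $\psi$ is continuous and $\psi(0+)=0$, this means $0\le\pm\psi\le\pi$ throughout. Lemma 5 gives
$$-\delta\le\frac{\psi(\theta)}\theta\le\frac{q-p}3-\delta,\tag{6}$$
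with the upper bound approached as $\theta\to0$ and the lower bound as $\theta\to\pi$.

It follows that $-\pi\le\psi\le0$ holds throughout if and only if $(q-p)/3\le\delta\le1$. This is Part b).

If $0\le\psi\le\pi$ throughout, then letting $\theta\to\pi$ gives $-1\le\delta\le0$. Conversely, for such $\delta$ we have $\psi\ge0$ by (6). Also $\psi\le2q\theta-2\chi<\pi$, because $q\theta=\arg s<\arg(s-p)=\pi/2+\chi$. This is Part a). ∎

*Proof of Corollary 1.* Choose integers $\mu>r\ge1$ with $1+r/\mu>R$, and let $X$ be the sum of $r$ independent geometric variables of mean $\mu/r$. Its generating function is finite on $(0,R]$. With $p=\mu/(\mu+r)>1/2$, the usual relation between negative binomial and beta distributions gives
$$T_n(0)=\mathbb P\big(\mathrm{Beta}(n\mu,nr)\le p\big),\qquad n\ge1.$$
This is $\mathbb P(W_{n(\mu+r)}\le p)$ with $a=b=0$. Here Part b) of Theorem 3 applies and Part a) does not. So $t\mapsto1/2-\mathbb P(W_t\le p)$ is completely monotone and not identically zero, and hence strictly positive. Since $T_0(0)=1$ and $T_n(0)\to1/2$, the sequence is not monotone. ∎
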